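\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\eod}{\ensuremath{\hfill\Box}}
\newcommand{\mc}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}

\title{\LARGE \bf Accelerated Multi-Agent Optimization over Large Stochastic Networks with Heavy-Tailed Outages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long link outages may last before a large network loses acceleration. The agents have strongly convex costs and linear coupling constraints of bounded degree, with a Lagrange multiplier of weighted norm $R$. Let the links be independent stationary renewal processes with a common law. We prove that expected primal and dual errors of $\mc O(R^2/k^2)$ after $k$ rounds are attainable, uniformly in the number of agents, if and only if a link is silent in $w$ consecutive rounds with probability $\mc O(1/w^2)$. If this probability has order $w^{-p}$, the optimal error at a prescribed round has order $R^2k^{-\min\{p,2\}}$. The main tool is an approximate synchronizer that runs any nonexpansive message-passing protocol with constant slowdown whenever $p>1$. In contrast, waiting for every message may complete only $\mc O(\log k)$ steps. The method needs a known tail bound, exact local proximal steps, and polylogarithmically many vectors per message.
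\end{abstract}

\section{Introduction}
Distributed optimization is meant for systems, such as power grids, that are too large to be coordinated centrally. In such systems, a communication fault that is rare on each link is nearly always present somewhere. Faults also persist: a lost packet costs one round, but a broken device may cost thousands. A scalable method has to make progress while some of its links are in very long outages.

We consider strongly convex local costs coupled by linear equalities. On a reliable network, Nesterov's method \cite{nesterov} applied to the dual has the rate $\mc O(1/k^2)$ with locally chosen step sizes \cite{beck}. Its constant is a weighted squared norm of the optimal multiplier and has no other dependence on the network size. Ananduta, Ocampo-Martinez and Nedi\'c \cite{source} set out to retain this behavior under link failures that are independent across rounds. Their work raises a broader question: which stochastic networks allow acceleration with a size-independent constant?

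Earlier results cover other regimes. Optimal linear rates for coupled constraints are known on static networks \cite{yarmoshik}. Acceleration is available for coordinates or links sampled without memory \cite{fercoq,even1}, and for a fixed gradient delay \cite{dream}. Relaxed ADMM tolerates packet losses that are independent in time \cite{bastianello}, and \cite{even2} gives unaccelerated rates under link-dependent delay bounds. For unbounded random delays, \cite{hannah} proves convergence of nonexpansive iterations when the delay vectors are independent across iterations and their entries differ by a bounded amount. Outages satisfy neither condition. The closest network model is that of \cite{redder}, which allows dependent transmissions with a finite mean age of information and proves almost sure convergence without a rate. One can also simulate a reliable network exactly \cite{awerbuch}, and for memoryless noise the slowdown is logarithmic in the degree \cite{rs}. Under power-law outages, however, waiting for every message can be exponentially slow (Remark~\ref{re:wait}).

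This paper makes two contributions. The first is an approximate synchronizer for nonexpansive protocols. Its slowdown is independent of the network size and of the protocol length, provided that the probability of $w$ silent rounds is $\mc O(w^{-p})$ for some $p>1$, in the conditional sense of Assumption~\ref{as:net}. The exponent $1$ is sharp. The second is a method with size-independent $\mc O(1/k^2)$ primal and dual rates when $p=2$ and the degree is bounded. For independent, identically distributed stationary renewal links, we show that this tail condition is necessary for every method, and that independence cannot simply be dropped. To our knowledge, both contributions are new. The algorithms use a common round counter, a known tail bound, and polylogarithmically many vectors per message. Their numerical constants are large.

Several ingredients are borrowed. Improving a whole trajectory in repeated passes is waveform relaxation \cite{wr}, and running the passes in a pipeline is known from deferred correction \cite{ridc}. Treating faults scale by scale is a standard idea in reliable computation \cite{gacs}. The protocol that we simulate is Peaceman--Rachford splitting \cite{lions}, with its usual ergodic estimate \cite{davis}. Shrinking the primal step to exploit strong convexity follows \cite{cp}.

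Section~\ref{sec:setup} describes the problem and the network model, and Section~\ref{sec:method} states the algorithms and the results. The upper bounds are proved in Section~\ref{sec:conv} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists what remains open.

\subsection*{Notation and properties}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Lt{Y}=(\bb E\|Y\|^2)^{1/2}$ for a random vector or scalar $Y$. For a finite sequence of vectors, $|x|_\infty=\max_s\|x(s)\|$. A map is nonexpansive if it is $1$-Lipschitz in the Euclidean norm. We use two standard facts about a proper closed convex function $\Phi$ \cite{bc}.

\begin{property}[Proximal maps]\label{pr:prox}
For $\gamma>0$, let $\prox_{\gamma\Phi}(x)=\arg\min_v\{\Phi(v)+\|v-x\|^2/(2\gamma)\}$. The maps $\prox_{\gamma\Phi}$, $\Id-\prox_{\gamma\Phi}$ and $2\prox_{\gamma\Phi}-\Id$ are nonexpansive. If $v=\prox_{\gamma\Phi}(x)$, then $(x-v)/\gamma\in\partial\Phi(v)$. \eod
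\end{property}
\begin{property}[Conjugates]\label{pr:conj}
If $\Phi$ is $\sigma$-strongly convex, its conjugate is finite and has a $(1/\sigma)$-Lipschitz gradient. \eod
\end{property}

\section{Problem setup}\label{sec:setup}
\subsection{Multi-agent optimization problem}
As in \cite{source}, the agents $i\in\mc N=\{1,\dots,N\}$ have to solve
\begin{equation}\label{eq:prob}
\begin{aligned}
\underset{u_i\in\mc U_i,\ i\in\mc N}{\operatorname{minimize}}\ \ &\sum_{i\in\mc N}f_i(u_i)\\
\text{s.t.}\ \ &\sum_{j\in\mc N_i\cup\{i\}}G_i^ju_j=g_i,\quad i\in\mc N.
\end{aligned}
\end{equation}
Constraint $i$ belongs to agent $i$. It may be absent, in which case $\mc N_i=\emptyset$. Let $\Delta\ge1$ be an integer bound on all $|\mc N_i|$. Let $G^j\neq0$ be the matrix obtained by stacking all $G_i^j$ that multiply $u_j$. The dual function $q(\lambda)$ is the minimum over $u\in\prod_i\mc U_i$ of the Lagrangian
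\[
\sum_if_i(u_i)+\sum_i\Big\langle\lambda_i,\sum_{j\in\mc N_i\cup\{i\}}G_i^ju_j-g_i\Big\rangle.
\]

\begin{assumption}\label{as:cost}
Each $f_i$ is real-valued and $\sigma_i$-strongly convex, and each $\mc U_i$ is closed and convex. \eod
\end{assumption}
\begin{assumption}\label{as:saddle}
The Lagrangian has a saddle point $(u^\star,\lambda^\star)$. \eod
\end{assumption}

Differentiability and compactness are not required. Put
\[
c_j=\frac{\|G^j\|^2}{\sigma_j},\quad L_i=\!\!\sum_{j\in\mc N_i\cup\{i\}}\!\!c_j,\quad R^2=\sum_iL_i\|\lambda_i^\star\|^2.
\]
The $L_i$ are the local constants of \cite{source}. As there, agent $i$ knows $c_j$ for $j\in\mc N_i\cup\{i\}$. We measure a pair $(u,\lambda)$ by
\[
\err_{\rm P}=\sum_i\sigma_i\|u_i-u_i^\star\|^2,\qquad \err_{\rm D}=q(\lambda^\star)-q(\lambda).
\]

\subsection{Stochastic communication networks}
The links are the pairs $\{i,j\}$ with $j\in\mc N_i$. In each round $k=1,2,\dots$, a random set $\mc L(k)$ of links is active. An active link delivers a message in each direction, and an inactive link delivers nothing. Each agent therefore observes the state of its own links. The process $\mc L(\cdot)$ is not affected by the problem data or the messages.

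A \emph{window} is a finite nonempty set of consecutive rounds. A link is \emph{silent} in a window $I$ if it is inactive throughout $I$, and $Z(I)$ is the set of these links. Let $\mc G(I)$ be the $\sigma$-field generated by $Z(I)$ and by all $\mc L(k)$ with $k<\min I$. By convention, $Z(\emptyset)=\emptyset$ and $\mc G(\emptyset)$ is trivial.

\begin{assumption}\label{as:net}
There is a function $S:\bb N\to[0,1]$ such that, for every link $e$, every window $J$, and every $I$ that is empty or is a window ending before $J$ begins,
\[
\bb P\big(e\in Z(J)\mid\mc G(I)\big)\le S(|J|)\quad\text{on }\{e\notin Z(I)\}.
\]
\eod
\end{assumption}

If the sets $\mc L(k)$ are i.i.d.\ and contain each link with probability at least $\beta$, as in \cite{source}, we can take $S(w)=(1-\beta)^w$. Links may then be arbitrarily correlated within a round.

Our main example is a \emph{renewal network}. Its links are independent, and the active rounds of each link form a stationary renewal process. The gaps between active rounds are distributed as a positive integer random variable $X$ with $\bb EX<\infty$. A link is silent in a given window of length $w$ with probability
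\[
S_0(w)=\frac1{\bb EX}\sum_{t\ge w}\bb P(X>t).
\]
Lemma~\ref{le:renewal} verifies Assumption~\ref{as:net} with $S=\min\{1,(\bb EX)S_0\}$.

\section{Proposed method}\label{sec:method}
We first construct the synchronizer, which does not involve Problem~\eqref{eq:prob}. A \emph{nonexpansive protocol} of length $h$ is a recursion
\[
x(s)=T_s(x(s-1)),\qquad s=1,\dots,h,
\]
with nonexpansive maps $T_s$ and the following local structure. Each $x(s)$ is divided into blocks. A block has a receiver and, for $s\ge1$, a sender, and these agents are either linked or equal. Each agent computes the blocks that it sends at step $s$ from the blocks of $x(s-1)$ that it has received. The format may vary with $s$, so a protocol can be lengthened by empty steps.

A \emph{guess} is a sequence $r(1),\dots,r(h)$ of the same format whose blocks are known to their receivers in advance. For a set $Z$ of links, let $P_Z$ be the orthogonal projection onto the blocks that travel on $Z$. The \emph{pinned protocol} is
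\begin{equation}\label{eq:pin}
T_s^Z(\cdot)=P_Zr(s)+(\Id-P_Z)T_s(\cdot).
\end{equation}
We regard each pinned block as a constant that its receiver sends to itself. Thus $T^Z$ is a nonexpansive protocol that uses no link of $Z$.

Fix $\theta\in(0,1]$, $\kappa\in(0,1/100]$ and $\tau\ge1$. Set $K=(100/\kappa)^2$, $h_0=1$, and
\begin{equation}\label{eq:scales}
\nu_\ell=\lceil2h_\ell^{\theta/9}\rceil,\quad h_{\ell+1}=\nu_\ell h_\ell,\quad w_\ell=\lceil K\tau h_\ell/\nu_\ell\rceil.
\end{equation}
Level $\ell$ of Algorithm~\ref{alg:sync} handles protocols of length at most $h_\ell$. Unless a level is specified, the least sufficient one is used.

\begin{algorithm}[t]
\caption{Approximate synchronizer}\label{alg:sync}
\textbf{Input:} protocol $T$ of length $h$, state $x(0)$, guess $r$\\
\textbf{Output:} $\hat x(1),\dots,\hat x(h)$, held blockwise by the receivers\\
\textbf{Level $0$:} Transmit the blocks of $T_1(x(0))$ in each of the next $\lceil K\tau\rceil$ rounds. Replace every block that never arrives by its guess.\\
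\textbf{Level $\ell+1$:} Add empty steps so that the protocol consists of $\nu=\lceil h/h_\ell\rceil$ segments of length $h_\ell$. Set $y^0=r$ and $y^1(0)=y^2(0)=x(0)$. For $b=1,\dots,\nu+1$:
\begin{enumerate}
\item Observe the links during the next $w_\ell$ rounds. Call this window $J$ and form $T^{Z(J)}$ by \eqref{eq:pin}.
\item Run simultaneously pass $1$ on segment $b$ (if $b\le\nu$) and pass $2$ on segment $b-1$ (if $b\ge2$). Pass $\alpha$ calls level $\ell$ on its segment of $T^{Z(J)}$. It starts from the value of $y^\alpha$ at the step preceding the segment, uses $y^{\alpha-1}$ as the guess, and stores the output in $y^\alpha$.
\end{enumerate}
Return $\hat x=y^2$.
\end{algorithm}

The difficulty with long outages is that the current error depends on outages that are still in progress. It may therefore be concentrated on precisely the links that are down. The algorithm avoids this by pinning such links to $r$, whose error was determined before the outage began. Shorter outages are left to the level below. The second pass roughly squares the relative error of that level, and it adds little time because it runs only one segment behind the first.

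\begin{theorem}\label{th:sync}
Let Assumption~\ref{as:net} hold with $S(w)\le(\tau/w)^{1+\theta}$. Let $I$ be empty or a window. Suppose that a nonexpansive protocol of length $h$, its initial state and the guess are $\mc G(I)$-measurable, and that the protocol uses no link of $Z(I)$. Then Algorithm~\ref{alg:sync}, started after $I$, has the following properties.
\begin{enumerate}
\item It stops after a deterministic number of rounds, at most $C_\theta K\tau h$, where $C_\theta$ depends only on $\theta$.
\item In each round, a link carries the blocks of at most $4(\log_22h)^{1/\log_2(1+\theta/9)}$ protocol steps.
\item Its output satisfies
\[
\bb E\big(|\hat x-x|_\infty^2\mid\mc G(I)\big)\le\kappa^2h^{-\theta/2}|r-x|_\infty^2.
\]
\end{enumerate}
The bound on $S(w)$ is needed only for $w$ up to the running time. \eod
\end{theorem}

With $I=\emptyset$, the theorem covers every deterministic nonexpansive protocol on every graph.

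To apply it to \eqref{eq:prob}, we use vectors $v$ with one block $v_j$ per agent and one block $v_{ij}$ per matrix $G_i^j$. Define linear maps $A$ and $B$ by
\begin{align*}
(Au)_j&=\sqrt{\sigma_j}\,u_j,&(Au)_{ij}&=G_i^ju_j/\sqrt{c_j},\\
(B\lambda)_j&=0,&(B\lambda)_{ij}&=\sqrt{c_j}\,\lambda_i.
\end{align*}
Let $\Phi(v)=\sum_jf_j(u_j)$ if $v=Au$ with $u\in\prod_j\mc U_j$, and $\Phi(v)=+\infty$ otherwise. For a set $\mc D$ of dropped constraints, let $\Pi_{\mc D}$ be the projection onto the affine set
\[
\Big\{v:\ \sum_{j\in\mc N_i\cup\{i\}}\sqrt{c_j}\,v_{ij}=g_i\ \text{ for all }i\notin\mc D\Big\}.
\]
This set contains $v^\star=Au^\star$. Its normal space is $\Lambda_{\mc D}=\{B\lambda:\lambda_i=0\text{ for }i\in\mc D\}$.

Given centers $v^{\rm c},\mu^{\rm c}$ and a step $\gamma>0$, the Peaceman--Rachford protocol starts at $x(0)=v^{\rm c}-\gamma\mu^{\rm c}$ and, for $t=0,\dots,m-1$, sets
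\begin{equation}\label{eq:pr}
\begin{aligned}
x(2t+1)&=(2\prox_{\gamma\Phi}-\Id)(x(2t)),\\
x(2t+2)&=(2\Pi_{\mc D}-\Id)(x(2t+1)).
\end{aligned}
\end{equation}
The first map separates over agents $j$, and the second over constraints $i$. Block $ij$ travels from $j$ to $i$ at odd steps and back at even steps, while block $j$ stays with agent $j$. If $i\in\mc D$, the second map leaves block $ij$ unchanged, so that block may also stay with agent $j$. The outputs of the protocol are
\begin{equation}\label{eq:avg}
\begin{aligned}
\bar v&=\frac1m\sum_{t=0}^{m-1}\prox_{\gamma\Phi}(x(2t)),\\
\bar\mu&=\frac1{\gamma m}\sum_{t=0}^{m-1}(\Id-\Pi_{\mc D})(x(2t+1)).
\end{aligned}
\end{equation}
For any sequence $x$, these formulas can be evaluated locally and give $\bar v\in\operatorname{dom}\Phi$ and $\bar\mu\in\Lambda_{\mc D}$.

Algorithm~\ref{alg:opt} runs in phases of four stages. The first stage of a phase improves the primal estimate. The other three reduce the simulation error in the multipliers, each by a factor of order $n^{1/4}$.

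\begin{algorithm}[t]
\caption{Accelerated method under long outages}\label{alg:opt}
\textbf{Initialization:} Set $a=10^6$, $\theta=1$, $\kappa=10^{-3}$. Report $u_i=\arg\min_{\mc U_i}f_i$ and $\lambda_i=0$.\\
\textbf{Phase} $n=1,16,16^2,\dots$: Reset the working multiplier $\lambda$ to $0$. For $m=n,\,n^{3/4},\,n^{1/2},\,n^{1/4}$, run one stage with $\gamma=a/m$:
\begin{enumerate}
\item In each of the next $\lceil a\tau n\rceil$ rounds, agent $j$ sends $(Au)_{ij}$ to $i$ and agent $i$ sends $(B\lambda)_{ij}$ to $j$. Call this window $I$.
\item Let $\mc D=\{i:\{i,j\}\in Z(I)\text{ for some }j\in\mc N_i\}$. Let $v^{\rm c}=Au$, and let $\mu^{\rm c}$ be $B\lambda$ with the blocks on links of $Z(I)$ set to zero.
\item Form protocol \eqref{eq:pr}, keeping block $ij$ with agent $j$ whenever $\{i,j\}\in Z(I)$. Lengthen it to $2n$ steps and run Algorithm~\ref{alg:sync} with the guess $r(s)=v^{\rm c}-(-1)^s\gamma\mu^{\rm c}$.
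\item Evaluate \eqref{eq:avg} on $\hat x$, with $\hat x(0)=x(0)$, to obtain $\hat v,\hat\mu$. Update $u,\lambda$ so that $Au=\hat v$ and $B\lambda=\hat\mu$.
\end{enumerate}
Report the final $(u,\lambda)$ throughout the next phase.
\end{algorithm}

\begin{theorem}\label{th:rate}
Let Assumptions~\ref{as:cost}--\ref{as:net} hold, and let $\tau\ge1$ satisfy
\begin{equation}\label{eq:tail}
\min\{1,\Delta S(w)\}\le\tau^2/w^2,\qquad1\le w\le k.
\end{equation}
Then the pair reported by Algorithm~\ref{alg:opt} in round $k$ has $u_i\in\mc U_i$ for all $i$, and
\[
\bb E(\err_{\rm P})+\bb E(\err_{\rm D})\le C\,\frac{\tau^2R^2}{k^2},
\]
where $C$ is an absolute constant. A message in round $k$ contains $\mc O(\log^7(2k))$ vectors, each of the dimension of one constraint. If \eqref{eq:tail} holds for all $w$, both errors also tend to zero almost surely. \eod
\end{theorem}

In the network model of \cite{source}, $\tau=(2+2\ln\Delta)/\beta$ satisfies \eqref{eq:tail} for all $w$.

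For the converse, a \emph{distributed method} is any rule by which each agent computes its messages and its estimates $(u_i,\lambda_i)$ from its own data, the messages received, and a shared random seed. The agents may know the graph, all matrices $G_i^j$, all $\sigma_j$, and the law of the links. Computation and message size are unrestricted.

\begin{theorem}\label{th:lower}
Fix $\Delta$ and the law of $X$, and let $\err$ be either $\err_{\rm P}$ or $\err_{\rm D}$. The instances below have scalar quadratic costs, compact local sets, $|\mc N_i|\le\Delta$ and $R>0$.
\begin{enumerate}
\item For every $k$ and every distributed method, some instance on a renewal network satisfies, in round $k$,
\[
\bb E(\err)\ge cR^2\big(k^{-2}+\min\{1,\Delta S_0(k)\}\big),
\]
where $c>0$ is an absolute constant.
\item Let $X$ be unbounded, and let $W_k$ be the largest integer with $\bb P(X>2W_k)\ge1/k$, so that $W_k\to\infty$. For all large $k$, there is a path whose links are time-shifted copies of one stationary renewal process with gaps $X$, on which every distributed method has an instance with
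\[
\bb E(\err)\ge c_XR^2W_k^2/k^2
\]
in round $k$. Here $c_X>0$ depends only on the law of $X$. \eod
\end{enumerate}
\end{theorem}

\begin{corollary}\label{co:iff}
Fix $\Delta$ and the law of $X$. Consider all instances on renewal networks, of all sizes, that satisfy Assumptions~\ref{as:cost} and~\ref{as:saddle}. For either error, a distributed method with $\bb E(\err)=\mc O(R^2/k^2)$ uniformly over these instances exists if and only if $S_0(w)=\mc O(w^{-2})$. If $S_0(w)=\Theta(w^{-p})$ with $p>0$, the best uniform guarantee at a prescribed round $k$ is $\Theta(R^2k^{-\min\{p,2\}})$. \eod
\end{corollary}

Part 2 of Theorem~\ref{th:lower} shows that the laws of the individual links are not enough. Under arbitrary dependence between links, even geometric gaps rule out a uniform $\mc O(R^2/k^2)$ rate.

\section{Convergence analysis}\label{sec:conv}
We establish four lemmas and then prove Theorems~\ref{th:sync} and~\ref{th:rate}. Each random quantity in the algorithms depends on finitely many link states, so all expectations are finite.

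\subsection{Preliminary results}
\begin{lemma}\label{le:renewal}
A renewal network satisfies Assumption~\ref{as:net} with $S=\min\{1,(\bb EX)S_0\}$. \eod
\end{lemma}
\begin{proof}
The case $I=\emptyset$ holds because $\bb EX\ge1$. Otherwise, on $\{e\notin Z(I)\}$, condition on the first active round $t_0\in I$ of $e$, on the history of $e$ up to $t_0$, and on all other links. This refines $\mc G(I)$, and the gaps of $e$ after $t_0$ remain independent copies of $X$.

If $e\in Z(J)$, then $e$ has an active round $t$ with $t_0\le t<\min J$ that is followed by a gap larger than $\max J-t$. A union bound over $t$ gives probability at most $\sum_{t'\ge|J|}\bb P(X>t')=(\bb EX)S_0(|J|)$.
\end{proof}

The next lemma shows that pinning errors add in squares. This is where the Euclidean norm matters.

\begin{lemma}\label{le:pin}
Let $x$ follow a nonexpansive protocol $T$, and let $z$ follow $T^Z$ from an arbitrary state at step $s_0$. Then, for $s\ge s_0$,
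\begin{align*}
\|z(s)-x(s)\|^2\le{}&\|z(s_0)-x(s_0)\|^2\\
&+\sum_{t=s_0+1}^{s}\|P_Z(r(t)-x(t))\|^2.
\end{align*}
\end{lemma}
\begin{proof}
The vector $z(t)-x(t)$ is the orthogonal sum of $P_Z(r(t)-x(t))$ and $(\Id-P_Z)(T_t(z(t-1))-T_t(x(t-1)))$. The second term has norm at most $\|z(t-1)-x(t-1)\|$. Induction on $t$ gives the claim.
\end{proof}

Both optimization errors will be controlled through the function
\[
\Gamma(\mu)=\max_v\big\{\Phi(v^\star)-\Phi(v)-\langle\mu,v-v^\star\rangle\big\}.
\]

\begin{lemma}\label{le:gap}
Let Assumptions~\ref{as:cost} and~\ref{as:saddle} hold.
\begin{enumerate}
\item We have $\err_{\rm P}\le\|Au-v^\star\|^2$, $\err_{\rm D}=\Gamma(B\lambda)$ and $\|B\lambda^\star\|=R$.
\item $\Gamma$ is convex and nonnegative, and $\sqrt\Gamma$ is $1$-Lipschitz.
\item If $\zeta\in\partial\Phi(v)$, then for every $\mu$,
\[
\tfrac14\|v-v^\star\|^2\le\Gamma(-\zeta)\le\Gamma(\mu)+\langle\zeta+\mu,v-v^\star\rangle.
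\]
\end{enumerate}
\end{lemma}
\begin{proof}
The definition of $c_j$ gives
\[
\sum_j\sigma_j\|u_j\|^2\le\|Au\|^2\le2\sum_j\sigma_j\|u_j\|^2.
\]
Moreover, $\Phi(Au)+\langle B\lambda,Au-v^\star\rangle$ is the Lagrangian, $\Phi(v^\star)=q(\lambda^\star)$, and $\|B\lambda\|^2=\sum_iL_i\|\lambda_i\|^2$. This proves part 1.

The same display shows that $\Phi$ is $\frac12$-strongly convex. By Property~\ref{pr:conj}, the convex function $\Gamma$ has a $2$-Lipschitz gradient. Taking $v=v^\star$ shows that $\Gamma\ge0$, and therefore $\|\nabla\Gamma\|^2\le4\Gamma$. Hence
\[
\Gamma(\mu')\le\Gamma(\mu)+2\sqrt{\Gamma(\mu)}\,\|\mu'-\mu\|+\|\mu'-\mu\|^2,
\]
which proves part 2.

If $\zeta\in\partial\Phi(v)$, then $\Gamma(-\zeta)=\Phi(v^\star)-\Phi(v)+\langle\zeta,v-v^\star\rangle$. Strong convexity gives the lower bound in part 3. Inserting $v$ in the definition of $\Gamma(\mu)$ gives the upper bound.
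\end{proof}

The last lemma concerns the exact protocol. Its comparison multiplier is arbitrary, so we need no bound on the multipliers of the problem with dropped constraints.

\begin{lemma}\label{le:pr}
Let Assumptions~\ref{as:cost} and~\ref{as:saddle} hold. Let $x,\bar v,\bar\mu$ be given by \eqref{eq:pr} and \eqref{eq:avg} with $\gamma=a/m$, and let $r(s)=v^{\rm c}-(-1)^s\gamma\mu^{\rm c}$. For any $\mu\in\Lambda_{\mc D}$, define
\begin{equation}\label{eq:xi}
\xi=\|v^{\rm c}-v^\star\|+\gamma\|\mu^{\rm c}-\mu\|+2\sqrt{a\Gamma(\mu)}.
\end{equation}
Then
\begin{align*}
|r-x|_\infty&\le2\xi,&\|\bar v-v^\star\|&\le\xi/\sqrt a,\\
\|\bar\mu-\mu\|&\le\xi/\gamma,&\sqrt{\Gamma(\bar\mu)}&\le\xi/(2\sqrt a)+\xi/a.
\end{align*}
\end{lemma}
\smallskip
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sync}}
\emph{Accuracy.} Put $\delta_\ell=\kappa h_\ell^{-\theta/4}$. We show by induction that level $\ell$ satisfies
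\begin{equation}\label{eq:ind}
\bb E\big(|\hat x-x|_\infty^2\mid\mc G(I)\big)\le\delta_\ell^2\,|r-x|_\infty^2
\end{equation}
for all $I$ and all inputs as in the theorem with $h\le h_\ell$. This implies part 3. In this proof, $L^2$ norms are conditional on $\mc G(I)$. The exact trajectory $x$ and the number $d=|r-x|_\infty$ are $\mc G(I)$-measurable.

At level $0$, the error is $P_{Z(J)}(r(1)-x(1))$, where $J$ is the transmission window. No block travels on $Z(I)$. Assumption~\ref{as:net} therefore bounds the mean square error by $S(\lceil K\tau\rceil)d^2\le d^2/K\le\delta_0^2d^2$.

Assume \eqref{eq:ind} at level $\ell$, write $\delta=\delta_\ell$, and consider level $\ell+1$. For $\alpha=1,2$, let
\[
M_b^\alpha=\max_{0\le s\le bh_\ell}\|y^\alpha(s)-x(s)\|,\qquad E_\alpha=\Lt{M_\nu^\alpha},
\]
and set $E_0=d$. Fix the call that runs pass $\alpha$ on segment $b$. Let $J$ be the observation window just before it. Let $z$ be the exact trajectory of the pinned protocol on this segment, started from $y^\alpha((b-1)h_\ell)$. By Lemma~\ref{le:pin}, at every step $s$ of the segment,
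\begin{equation}\label{eq:zx}
\|z(s)-x(s)\|\le M_{b-1}^\alpha+\Xi,
\end{equation}
where $\Xi^2$ is the sum of $\|P_{Z(J)}(r(t)-x(t))\|^2$ over the segment. Since $r-x$ is $\mc G(I)$-measurable and no block travels on $Z(I)$, Assumption~\ref{as:net} gives
\begin{equation}\label{eq:pi}
\Lt\Xi\le\pi d,\qquad\pi:=\sqrt{h_\ell S(w_\ell)}\le\frac{\kappa\nu_\ell}{100}h_\ell^{-\theta/2}.
\end{equation}
The last inequality follows from \eqref{eq:scales}, because $h_\ell(\nu_\ell/(Kh_\ell))^{1+\theta}\le\nu_\ell^2h_\ell^{-\theta}/K$.

The inputs of the call are $\mc G(J)$-measurable, and its protocol uses no link of $Z(J)$. Thus the induction hypothesis applies with $J$ in place of $I$. Since $\mc G(I)\subseteq\mc G(J)$, the tower property, \eqref{eq:zx} and \eqref{eq:pi} yield
\begin{align*}
\Lt{\,|y^\alpha-z|_\infty}&\le\delta\Lt{\,|y^{\alpha-1}-z|_\infty}\\
&\le\delta\big(E_{\alpha-1}+\Lt{M_{b-1}^\alpha}+\pi d\big),
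\end{align*}
where the maxima are over the segment. Also, $M_b^\alpha\le M_{b-1}^\alpha+\Xi+|y^\alpha-z|_\infty$ by \eqref{eq:zx}. Consequently,
\[
\Lt{M_b^\alpha}\le(1+\delta)\big(\Lt{M_{b-1}^\alpha}+\pi d\big)+\delta E_{\alpha-1}.
\]
We have $M_0^\alpha=0$ and $\nu\le\nu_\ell\le3h_\ell^{\theta/9}$. In particular, $\nu_\ell\delta\le3\kappa\le1/2$, so $(1+\delta)^\nu\le2$. Iterating over $b$ gives
\[
E_\alpha\le2\nu_\ell(\pi d+\delta E_{\alpha-1}),\qquad\alpha=1,2.
\]
Combining the two cases, and using $\kappa\le1/100$, we obtain
\begin{align*}
E_2&\le(4\nu_\ell\pi+4\nu_\ell^2\delta^2)d\\
&\le0.08\,\kappa\nu_\ell^2h_\ell^{-\theta/2}d\le0.72\,\kappa h_\ell^{-5\theta/18}d.
\end{align*}
On the other hand, $h_{\ell+1}\le3h_\ell^{10/9}$ implies $\delta_{\ell+1}\ge3^{-1/4}\kappa h_\ell^{-5\theta/18}$. Since $3^{-1/4}>0.75$, we get $E_2\le\delta_{\ell+1}d$, which completes the induction.

\emph{Running time.} Let $t_\ell$ be the duration of level $\ell$ on a protocol of length $h_\ell$. Then $t_0=\lceil K\tau\rceil$ and $t_{\ell+1}=(\nu_\ell+1)(t_\ell+w_\ell)$. It follows that $t_\ell\ge K\tau h_\ell$, and hence $w_\ell\le2t_\ell/\nu_\ell$. Therefore
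\[
\frac{t_{\ell+1}}{h_{\ell+1}}\le\Big(1+\frac1{\nu_\ell}\Big)\Big(1+\frac2{\nu_\ell}\Big)\frac{t_\ell}{h_\ell}\le e^{3/\nu_\ell}\frac{t_\ell}{h_\ell}.
\]
Because $h_\ell\ge2^\ell$, we have $\sum_\ell1/\nu_\ell\le\sum_\ell2^{-\theta\ell/9}<\infty$. Thus $t_\ell\le C_\theta'K\tau h_\ell$ with $C_\theta'$ depending only on $\theta$. For $h_\ell<h\le h_{\ell+1}$, the duration is
\[
(\lceil h/h_\ell\rceil+1)(t_\ell+w_\ell)\le6C_\theta'K\tau h.
\]

\emph{Message size.} Level $\ell$ runs at most $2^\ell$ calls of level $0$ at a time. This proves part 2 for $\ell\le1$. If $\ell\ge2$ is the least level with $h\le h_\ell$, then $\log_2h\ge\log_2h_{\ell-1}\ge(1+\theta/9)^{\ell-2}$, which gives the stated bound on $2^\ell$. \eod

\subsection{Proof of Theorem~\ref{th:rate}}
Fix a phase $n$ that ends before round $k$. All its windows are shorter than $k$, so \eqref{eq:tail} applies to them. Index its stages by $b=1,\dots,4$, with windows $I_b$, dropped sets $\mc D_b$ and steps $\gamma_b$. Note that $a/n\le\gamma_b\le a$ and $\gamma_{b+1}=n^{1/4}\gamma_b$.

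Let $\hat v_b,\hat\mu_b$ be the computed outputs of stage $b$. Let $\bar v_b,\bar\mu_b$ be the outputs of its exact protocol, which are $\mc G(I_b)$-measurable. Let $\hat v_0$ be the value of $Au$ at the start of the phase, and set $\hat\mu_0=0$ and $\bar\mu_0=B\lambda^\star$. Let $Q_b$ set to zero all blocks $ij$ with $i\in\mc D_b$. In stage $b$, we apply Lemma~\ref{le:pr} with $\mu=Q_b\bar\mu_{b-1}\in\Lambda_{\mc D_b}$. Denote the quantity \eqref{eq:xi} by $\xi_b$, and put $\varepsilon_b=\Lt{\xi_b}$.

\emph{Simulation error.} The protocol of stage $b$ uses no link of $Z(I_b)$, and Step~1 gives each receiver its part of the guess. Condition \eqref{eq:tail} implies $S(w)\le\tau^2/w^2$. By Theorem~\ref{th:sync} and Lemma~\ref{le:pr}, the $L^2$ norm of $|\hat x-x|_\infty$ is at most $2\kappa n^{-1/4}\varepsilon_b$. Property~\ref{pr:prox} and \eqref{eq:avg} then give
\begin{align}
\Lt{\hat v_b-v^\star}&\le(a^{-1/2}+2\kappa)\varepsilon_b=0.003\,\varepsilon_b,\label{eq:vhat}\\
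\gamma_b\Lt{\hat\mu_b-\bar\mu_b}&\le0.002\,n^{-1/4}\varepsilon_b.\label{eq:muhat}
\end{align}

\emph{Dropped constraints.} Set $I_0=\emptyset$ and $\mc D_0=\emptyset$. The vector $\bar\mu_{b-1}$ is $\mc G(I_{b-1})$-measurable and vanishes on the constraints in $\mc D_{b-1}$. For any other constraint $i$, no link $\{i,j\}$ with $j\in\mc N_i$ lies in $Z(I_{b-1})$. Assumption~\ref{as:net}, a union bound and \eqref{eq:tail} show that, for such $i$,
\[
\bb P\big(i\in\mc D_b\mid\mc G(I_{b-1})\big)\le(an)^{-2}.
\]
Hence $\Lt{(\Id-Q_b)\bar\mu_{b-1}}\le\Lt{\bar\mu_{b-1}}/(an)$. Lemma~\ref{le:pr} also gives $\Lt{\bar\mu_b}\le\Lt{\bar\mu_{b-1}}+n\varepsilon_b/a$. Since $\|\bar\mu_0\|=R$,
\begin{equation}\label{eq:drop}
a\Lt{(\Id-Q_b)\bar\mu_{b-1}}\le\frac Rn+\frac1a\sum_{1\le b'<b}\varepsilon_{b'}.
\end{equation}

\emph{One phase.} The center $\mu^{\rm c}$ of stage $b$ is obtained from $\hat\mu_{b-1}$ by zeroing blocks on which $Q_b\bar\mu_{b-1}$ vanishes. Thus $\|\mu^{\rm c}-Q_b\bar\mu_{b-1}\|\le\|\hat\mu_{b-1}-Q_b\bar\mu_{b-1}\|$. Using the Lipschitz continuity of $\sqrt\Gamma$ and $\gamma_b+2\sqrt a\le2a$, we get
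\begin{align*}
\xi_b\le{}&\|\hat v_{b-1}-v^\star\|+\gamma_b\|\hat\mu_{b-1}-\bar\mu_{b-1}\|\\
&+2\sqrt{a\Gamma(\bar\mu_{b-1})}+2a\|(\Id-Q_b)\bar\mu_{b-1}\|.
\end{align*}
For $b=1$, we have $\Gamma(\bar\mu_0)=0$, so
\[
\varepsilon_1\le\Lt{\hat v_0-v^\star}+(a+2)R/n.
\]
For $b\ge2$, the first three terms have $L^2$ norms at most $0.003\,\varepsilon_{b-1}$, $0.002\,\varepsilon_{b-1}$ and $1.002\,\varepsilon_{b-1}$, by \eqref{eq:vhat}, \eqref{eq:muhat} and Lemma~\ref{le:pr}. Together with \eqref{eq:drop}, this gives
\[
\varepsilon_b\le1.01\max_{1\le b'<b}\varepsilon_{b'}+2R/n.
\]
Three applications of this inequality yield
\begin{equation}\label{eq:e4}
\varepsilon_4\le2\Lt{\hat v_0-v^\star}+2aR/n.
\end{equation}
Finally, $\gamma_4=an^{-1/4}$, so Lemma~\ref{le:pr} and \eqref{eq:muhat} imply
\begin{equation}\label{eq:dual}
\big(\bb E\,\Gamma(\hat\mu_4)\big)^{1/2}\le\Big(\frac1{2\sqrt a}+\frac{1.002}a\Big)\varepsilon_4\le0.003\,\varepsilon_4.
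\end{equation}

\emph{Induction over phases.} We claim that, up to the phase containing round $k$, the pair reported during phase $n$ satisfies
\begin{equation}\label{eq:inv}
\Lt{Au-v^\star}\le\frac{aR}n,\qquad\big(\bb E\,\Gamma(B\lambda)\big)^{1/2}\le\frac{aR}n.
\end{equation}
For $n=1$, we have $0\in\partial\Phi(Au)$, and Lemma~\ref{le:gap} gives $\frac14\|Au-v^\star\|^2\le\Gamma(0)\le R^2$. If \eqref{eq:inv} holds for $n$, then $\varepsilon_4\le4aR/n$ by \eqref{eq:e4}. Since $0.012<1/16$, \eqref{eq:vhat} and \eqref{eq:dual} give \eqref{eq:inv} for $16n$.

By Theorem~\ref{th:sync}, phase $n$ lasts at most $C_1\tau n$ rounds for an absolute constant $C_1$. It also lasts at least $n$ rounds. If round $k$ lies in phase $n$, then
\[
k/(2C_1\tau)\le n\le16k.
\]
The error bound now follows from \eqref{eq:inv} and Lemma~\ref{le:gap}. The message bound follows from $1/\log_2(10/9)<7$. If \eqref{eq:tail} holds for all $w$, the expected errors are summable over phases, so the errors tend to zero almost surely. \eod

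\begin{remark}[Short messages]
The two passes can be run one after the other, with a separate observation window before each call. The accuracy proof is unchanged, and the duration of level $\ell$ grows by a factor of at most $2^\ell$. Algorithm~\ref{alg:opt} then sends $\mc O(1)$ vectors per message and has expected errors $\mc O(\tau^2R^2\log^{14}(2k)/k^2)$. \eod
\end{remark}

\section{Worst-case study}\label{sec:lower}
We now prove Theorem~\ref{th:lower} and Corollary~\ref{co:iff}. All instances have $f_j(u_j)=\frac12(u_j-b_j)^2$ and $\mc U_j=[-5,5]$. Let $u(\lambda)$ be the minimizer of the Lagrangian. Strong convexity gives
\begin{equation}\label{eq:dtop}
\err_{\rm D}\ge\tfrac12\|u(\lambda)-u^\star\|^2.
\end{equation}
The data depend on a uniform random sign $\varsigma$, independent of the links and of the seed. Within each family of instances, $R$ is constant. A lower bound on the average over the family therefore holds for at least one member.

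\subsection{A path}
This is a propagation argument of the kind used in \cite{scaman}. Take $2M$ agents, $M\ge2$, and let agent $i<2M$ own the constraint $u_i-u_{i+1}=0$. Set $b_1=\varsigma$ and $b_j=0$ for $j>1$. Then
\[
u_j^\star=\frac\varsigma{2M},\qquad\lambda_i^\star=\varsigma\Big(1-\frac i{2M}\Big).
\]
Since $L_i\le4$, we have $R^2\le8M/3$.

Let $\mc A_M$ be the event that no chain of successive transmissions from agent $1$ reaches agent $M$ by round $k$. On $\mc A_M$, the estimates of agents $M,\dots,2M$ do not depend on $\varsigma$. For $j>M$, neither does $u_j(\lambda)$, which involves only the multipliers of agents $j-1$ and $j$. Averaged over $\varsigma$, each of these $M$ coordinates has squared error at least $1/(4M^2)$. With \eqref{eq:dtop}, either error satisfies
\begin{equation}\label{eq:path}
\bb E(\err)\ge\frac{\bb P(\mc A_M)}{8M}\ge\frac{3R^2}{64M^2}\,\bb P(\mc A_M).
\end{equation}
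For $M=k+2$, the event is certain. This gives the term $k^{-2}$ in part 1 of Theorem~\ref{th:lower}.

\subsection{A star}
Let agent $0$ own the constraint $\sum_{j=0}^\Delta u_j=g$. Set $b_0=0$, let $b_1,\dots,b_\Delta$ be independent and uniform on $\{1,2,3,4\}$, and put $g=\sum_jb_j-\varsigma$. Then
\[
\lambda^\star=\frac\varsigma{\Delta+1},\quad u_j^\star=b_j-\lambda^\star,\quad R^2=\frac1{\Delta+1}.
\]
Some link is silent in rounds $1,\dots,k$ with probability
\[
1-(1-S_0(k))^\Delta\ge\tfrac12\min\{1,\Delta S_0(k)\}.
\]
Condition on such a realization of the links, and let $l$ be a leaf whose link is silent. Condition also on the seed and on all $b_j$ with $j\ne l$. For $j\ne l$, both $u_j$ and $u_j(\lambda)$ then depend only on $b_l-\varsigma$.

With probability $1/2$, this number is $2$ or $3$. Given either value, both signs are equally likely, so each of the $\Delta$ coordinates $j\neq l$ has mean square error at least $(\Delta+1)^{-2}$. By \eqref{eq:dtop}, the conditional mean of either error is at least $\Delta/(4(\Delta+1)^2)\ge R^2/8$. Hence
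\[
\bb E(\err)\ge\tfrac1{16}R^2\min\{1,\Delta S_0(k)\}.
\]
Choosing the worse of the path and the star proves part 1 of Theorem~\ref{th:lower}.

Corollary~\ref{co:iff} follows. Its lower bounds are part 1 of the theorem. For the upper bounds, apply Lemma~\ref{le:renewal} and Theorem~\ref{th:rate}. If $S_0(w)=\mc O(w^{-2})$, one constant $\tau$ serves all rounds. If $S_0(w)=\mc O(w^{-p})$ with $p<2$, condition \eqref{eq:tail} holds with $\tau^2=\mc O(k^{2-p})$. \eod

\subsection{A moving outage}
Let $\omega(t)$, $t\in\bb Z$, be the indicator of a stationary renewal process with gaps $X$. Write $W=W_k$ and $M_0=\lceil k/W\rceil$. Since $\bb EX<\infty$, we have $W=o(k)$. Take the path with $M=2M_0$, and let link $\{i,i+1\}$ be active in round $t$ exactly when $\omega(t-iW)=1$.

Suppose that $\omega$ vanishes on one of the intervals
\[
\{-i_0W+1,\dots,-i_0W+W\},\qquad1\le i_0\le M_0.
\]
For each $j\ge0$, link $\{i_0+j,i_0+j+1\}$ is then silent in rounds $jW+1,\dots,(j+1)W$. By induction on $j$, no information from agent $1$ crosses this link by round $(j+1)W$. Taking $j=M_0-1$ shows that $\mc A_M$ occurs.

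The $M_0$ intervals together cover at least $k$ consecutive times. With probability tending to one, the first quarter of these $k$ times contains a renewal. By the law of large numbers, also with probability tending to one, the next $\lfloor k/(8\bb EX)\rfloor$ gaps sum to at most $k/2$. Each of these gaps exceeds $2W$ independently with probability at least $1/k$, and such a gap covers one of the intervals. Therefore
\[
\bb P(\mc A_M)\ge1-e^{-1/(8\bb EX)}-o(1).
\]
Since $M\le4k/W$ for large $k$, inequality \eqref{eq:path} proves part 2 of Theorem~\ref{th:lower}. \eod

\begin{remark}[Waiting for every message]\label{re:wait}
Consider a renewal network on a $3$-regular graph of sufficiently large girth, with $S_0(k)\ge k^{-p}$ and $k\ge2$. At least $2^\rho$ links lie within distance $\rho=\lceil(p+1)\log_2k\rceil$ of any given agent. With probability at least $1-e^{-k}$, one of them is silent in rounds $1,\dots,k$. Suppose that completing a step requires that step's message from every neighbor. Then the endpoints of this link complete no step, and the step counts of neighbors differ by at most one. The given agent thus completes only $\mc O(\log k)$ steps. \eod
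\end{remark}

\begin{remark}[Sharpness of Theorem~\ref{th:sync}]
No synchronizer can have constant slowdown and vanishing relative error on renewal networks with $\sum_wS_0(w)=\infty$. This includes $S_0(w)=\Theta(1/w)$. To see it, relay $\varsigma$ along a path of $h$ links, with guess zero. The crossing times of the links are i.i.d.\ with infinite mean. For any fixed $C$, the last agent therefore has no information on $\varsigma$ after $Ch$ rounds, with probability tending to one. Its mean square error is at least $1-o(1)$, while $|r-x|_\infty=1$. \eod
\end{remark}

\begin{remark}[Memoryless links]
Let the links of the path be active independently in each round with probability $\beta$. Information then advances by at most $\beta k$ links on average. Markov's inequality and \eqref{eq:path}, with $M=\lceil2\beta k\rceil+1$, give a lower bound of order $R^2/(\beta k+1)^2$. On this instance, the constant obtained in the proof of \cite[Theorem~1]{source} with step sizes $1/L_i$ is $\mc O(R^2/\beta)$, so it cannot be valid for small $\beta$. That proof applies an inequality for the failure-free iteration to the random iterates. None of our results relies on it. \eod
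\end{remark}

\section{Conclusion}\label{sec:concl}
On renewal networks with constraints of bounded degree, size-independent acceleration is possible exactly when the probability of $w$ silent rounds is $\mc O(1/w^2)$. Nonexpansive protocols can be simulated approximately, with constant slowdown, under the weaker condition $\mc O(w^{-p})$ with $p>1$. We have not shown that the exact $\mc O(1/k^2)$ rate is attainable in this generality with messages of constant size, or without a known tail bound. It also remains open whether $\sum_wS_0(w)<\infty$ suffices for constant slowdown, and whether our lower bound for dependent links is tight. The algorithms store whole trajectories and have large constants, so a practical version would need further work.

\appendix
\subsection{Proof of Lemma~\ref{le:pr}}\label{sec:app}
Define $x^\circ(s)=v^\star-(-1)^s\gamma\mu$ and $d_s=\|x(s)-x^\circ(s)\|$. Let $v_t=\prox_{\gamma\Phi}(x(2t))$ and $\zeta_t=(x(2t)-v_t)/\gamma\in\partial\Phi(v_t)$. Then
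\begin{align*}
x(2t)-x^\circ(2t)&=(v_t-v^\star)+\gamma(\zeta_t+\mu),\\
x(2t+1)-x^\circ(2t+1)&=(v_t-v^\star)-\gamma(\zeta_t+\mu).
\end{align*}
The reflection $2\Pi_{\mc D}-\Id$ is an isometry. Since $\mu\in\Lambda_{\mc D}$, it maps $v^\star+\gamma\mu$ to $v^\star-\gamma\mu$. Hence $d_{2t+2}=d_{2t+1}$, and Lemma~\ref{le:gap} gives
\begin{align*}
d_{2t}^2-d_{2t+2}^2&=4\gamma\langle v_t-v^\star,\zeta_t+\mu\rangle\\
&\ge4\gamma\big(\Gamma(-\zeta_t)-\Gamma(\mu)\big).
\end{align*}
Summing, and using $\gamma m=a$, we find for $0\le t\le m$ that
\begin{equation}\label{eq:sum}
d_{2t}^2+4\gamma\sum_{t'<t}\Gamma(-\zeta_{t'})\le d_0^2+4a\Gamma(\mu)\le\xi^2.
\end{equation}
Thus $d_s\le\xi$ for all $s$. Also $\|r(s)-x^\circ(s)\|\le\xi$, so $|r-x|_\infty\le2\xi$.

By \eqref{eq:sum}, the average of $\Gamma(-\zeta_t)$ over $t=0,\dots,m-1$ is at most $\xi^2/(4a)$. Let $\bar\zeta$ be the average of the $\zeta_t$. Convexity and Lemma~\ref{le:gap} yield
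\[
\|\bar v-v^\star\|\le\frac\xi{\sqrt a},\qquad\sqrt{\Gamma(-\bar\zeta)}\le\frac\xi{2\sqrt a}.
\]

Finally, put $\mu_t=(\Id-\Pi_{\mc D})(x(2t+1))/\gamma$. The map $\Id-\Pi_{\mc D}$ is nonexpansive and sends $x^\circ(2t+1)$ to $\gamma\mu$. Hence $\|\mu_t-\mu\|\le\xi/\gamma$, and the same bound holds for the average $\bar\mu$. From \eqref{eq:pr}, $x(2t+2)=x(2t)-2\gamma(\zeta_t+\mu_t)$. Therefore
\[
\|\bar\mu+\bar\zeta\|=\frac{\|x(2m)-x(0)\|}{2a}\le\frac\xi a.
\]
Since $\sqrt\Gamma$ is $1$-Lipschitz, $\sqrt{\Gamma(\bar\mu)}\le\xi/(2\sqrt a)+\xi/a$. \eod

\begin{thebibliography}{99}
\bibitem{nesterov} Y. Nesterov, ``A method for solving the convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~269, 1983.
\bibitem{beck} A. Beck, A. Nedi\'c, A. Ozdaglar, and M. Teboulle, ``An $O(1/k)$ gradient method for network resource allocation problems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, 2014.
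\bibitem{source} W. Ananduta, C. Ocampo-Martinez, and A. Nedi\'c, ``Accelerated multi-agent optimization method over stochastic networks,'' arXiv:2009.03775, 2020.
\bibitem{yarmoshik} D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, ``Decentralized optimization with coupled constraints,'' arXiv:2407.02020, 2024.
\bibitem{fercoq} O. Fercoq and P. Richt\'arik, ``Accelerated, parallel, and proximal coordinate descent,'' \emph{SIAM J. Optim.}, vol.~25, 2015.
\bibitem{even1} M. Even, H. Hendrikx, and L. Massouli\'e, ``Asynchrony and acceleration in gossip algorithms,'' arXiv:2011.02379, 2020.
\bibitem{dream} M. G\"urb\"uzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, ``DREAM: Delay-resistant acceleration with momentum,'' arXiv:2610.37444, 2026.
\bibitem{bastianello} N. Bastianello, R. Carli, L. Schenato, and M. Todescato, ``Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence,'' arXiv:1901.09252, 2019.
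\bibitem{even2} M. Even, H. Hendrikx, and L. Massouli\'e, ``Asynchronous speedup in decentralized optimization,'' arXiv:2106.03585, 2021.
\bibitem{hannah} R. Hannah and W. Yin, ``On unbounded delays in asynchronous parallel fixed-point algorithms,'' arXiv:1609.04746, 2016.
\bibitem{redder} A. Redder, A. Ramaswamy, and H. Karl, ``Distributed gradient-based optimization in the presence of dependent aperiodic communication,'' arXiv:2201.11343, 2022.
\bibitem{awerbuch} B. Awerbuch, ``Complexity of network synchronization,'' \emph{J. ACM}, vol.~32, 1985.
\bibitem{rs} S. Rajagopalan and L. Schulman, ``A coding theorem for distributed computation,'' in \emph{Proc. ACM STOC}, 1994.
\bibitem{wr} E. Lelarasmee, A. Ruehli, and A. Sangiovanni-Vincentelli, ``The waveform relaxation method for time-domain analysis of large scale integrated circuits,'' \emph{IEEE Trans. Comput.-Aided Des.}, vol.~1, 1982.
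\bibitem{ridc} A. Christlieb, C. Macdonald, and B. Ong, ``Parallel high-order integrators,'' \emph{SIAM J. Sci. Comput.}, vol.~32, 2010.
\bibitem{gacs} P. G\'acs, ``Reliable computation with cellular automata,'' \emph{J. Comput. Syst. Sci.}, vol.~32, 1986.
\bibitem{lions} P.-L. Lions and B. Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, vol.~16, 1979.
\bibitem{davis} D. Davis and W. Yin, ``Convergence rate analysis of several splitting schemes,'' in \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.
\bibitem{cp} A. Chambolle and T. Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging Vis.}, vol.~40, 2011.
\bibitem{bc} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
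\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' arXiv:1702.08704, 2017.
\end{thebibliography}

\end{document}
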